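# The augmented Lagrangian function for lifted semidefinite and linear programming problems

Claude

*Autonomous unpublished manuscript*

**1.** Evtushenko and Golikov [1] found an interval of the penalty coefficient on which one minimization of the quadratic augmented Lagrangian function solves a linear programming (LP) problem exactly. We strengthen their theorem in two directions. In both, the same function is applied to an explicit lifting of the problem, built without using the right-hand side $b$.

Theorem 1 extends the result to semidefinite programming (SDP), where the unlifted function is in general inexact for every coefficient. It assumes a unique dual solution, lying in a known ball, and strict complementarity, and it yields exact primal and dual solutions. Theorem 2 concerns LP problems with a bounded dual feasible set and a unique dual solution. It gives an interval governed by quadratic growth of the objective; the sharpness constant, which limits the interval of [1], enters only through a logarithm.

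Let $\mathbb E$ be the space of symmetric $n\times n$ matrices with a fixed block-diagonal structure, $\langle x,v\rangle=\operatorname{tr}xv$, and let $K\subset\mathbb E$ be the positive semidefinite cone. For a linear map $A:\mathbb E\to\mathbb R^m$ take the pair

$$\min\{\langle c,x\rangle:\ Ax=b,\ x\in K\},\tag{1}$$

$$\max_{u\in U}b^\top u,\qquad U=\{u\in\mathbb R^m:\ v(u):=c-A^*u\in K\}.\tag{2}$$

Diagonal matrices give LP. Both problems are assumed solvable with equal values. Thus any solutions satisfy $x_*v_*=0$, where $v_*=v(u_*)$. Vectors and matrices carry the Euclidean and Frobenius norms.

For a fixed multiplier $\tilde u$ and $\varepsilon>0$, the auxiliary problem and the multiplier formula are

$$\min_{x\in K}H(x,\tilde u,\varepsilon),\qquad H=\langle c,x\rangle+\tilde u^\top(b-Ax)+\frac{\|b-Ax\|^2}{2\varepsilon},\tag{3}$$

$$u=\tilde u+\frac{b-Ax}{\varepsilon}.\tag{4}$$

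The following facts hold for any self-dual cone. The gradient of $H$ is $v(u)$, so $x\in K$ is a minimizer if and only if $u\in U$ and $\langle x,v(u)\rangle=0$. In that case
$(b-\varepsilon(u-\tilde u))^\top(u'-u)=-\langle x,v(u')\rangle\le0$ for all $u'\in U$. Hence all minimizers give the same vector $u(\varepsilon)$, the unique solution of

$$\max_{u\in U}\Big[b^\top u-\frac\varepsilon2\|u-\tilde u\|^2\Big].\tag{5}$$

It is the projection of $\tilde u+b/\varepsilon$ onto $U$.

Call (3) *exact* if it has a minimizer and $u(\varepsilon)$ solves (2). Exactness with $u(\varepsilon)=u_*$ is equivalent to consistency of the system

$$x\in K,\qquad\langle x,v_*\rangle=0,\qquad Ax=b-\varepsilon(u_*-\tilde u).\tag{6}$$

The solutions of (6) are then the minimizers, and $u_*$ is the dual solution nearest to $\tilde u$. The theorem of [1] solves (6) explicitly, on an explicit interval of $\varepsilon$, for LP with a unique primal solution.

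For SDP there is an obstruction. If $k=\dim\ker v_*$, then (6) places $u_*-\tilde u=A(x_*-x)/\varepsilon$ in a fixed subspace of dimension at most $k(k+1)/2$. So if $u_*$ is unique and $k(k+1)/2<m$, then for almost every $\tilde u$ no coefficient is exact. This already happens when $U$ is a disc.

By a *lifting* we mean a larger pair of the form (1), (2) over a self-dual cone, with right-hand side $\hat b=(b,0)$, whose other data $\hat A,\hat c$ and multiplier $\tilde y$ do not depend on $b$. Its dual feasible set is denoted by $\hat U$, its function (3) by $\hat H$, and its vector (4) by $y(\varepsilon)$. The first $m$ components of $y(\varepsilon)$ form $\hat u(\varepsilon)$. Since projections are nonexpansive, $\hat u(\varepsilon)$ is $1/\varepsilon$-Lipschitz in $b$, as $u(\varepsilon)$ is.

From now on we translate $u$ so that $\tilde u=0$. Choose $\gamma\in(0,1)$ and numbers $r,M$ such that

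$$\|u_*\|<r,\qquad v_*\prec MI.\tag{7}$$

Given $r$, any $M>\|c\|+r\|A\|$ will do. Put $\rho=r/\sqrt{1-\gamma^2}$ and define $\kappa>0$ by $1+2\kappa^2=1/\gamma$. Write the points of the unit sphere $\mathcal S\subset\mathbb R^{m+1}$ as $\zeta=(z,\sigma)$, $z\in\mathbb R^m$, and set

$$\Phi(\zeta)=\rho\Big(\zeta,\ \kappa\big(\zeta\zeta^\top-\tfrac1{m+1}I\big)\Big).$$

This map takes values in the product of $\mathbb R^{m+1}$ and the space of traceless symmetric matrices.

On $\mathcal S$ every quadratic polynomial is an affine function of $\Phi(\zeta)$. This affine function is unique. Indeed, if it vanishes on $\Phi(\mathcal S)$, its part odd in $\zeta$ vanishes, and a traceless quadratic form that is constant on $\mathcal S$ is zero.

Let $\hat K$ be the self-dual cone of triples $\hat x=(x,Y,w)$, where $x\in K$, the matrix $Y\succeq0$ has order $m+2$, and $w=(w_0,\bar w)\in\mathbb R^{m+2}$ satisfies $w_0\ge\|\bar w\|$. Put

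$$p_{\hat x}(\zeta)=\Big\langle x,\ v(\rho z)-\frac{v(\rho z)^2}{M}\Big\rangle+\binom1\zeta^{\!\top}Y\binom1\zeta+(\sigma-\gamma)(w_0+\bar w^\top\zeta).\tag{8}$$

The data of the lifting are defined by the identity

$$p_{\hat x}(\zeta)=\langle\hat c,\hat x\rangle-\langle\hat A\hat x,\Phi(\zeta)\rangle,\qquad\zeta\in\mathcal S.\tag{9}$$

There are $O(m^2)$ equations $\hat A\hat x=\hat b$. Let $\tilde y$ have the component $\theta\rho$ in the position of $\sigma$ and zeros elsewhere, where $\theta\ge0$. The lifted auxiliary problem is

$$\min_{\hat x\in\hat K}\hat H(\hat x,\tilde y,\varepsilon).\tag{10}$$

Let $\zeta_*=(z_*,\sigma_*)\in\mathcal S$ be given by $z_*=u_*/\rho$ and $\sigma_*>0$. By (7), $\sigma_*>\gamma$. We write

$$y_*=\Phi(\zeta_*),\qquad h=\rho z-u_*,\qquad d=1-\zeta^\top\zeta_*=\tfrac12\|\zeta-\zeta_*\|^2,\qquad\varepsilon'=\varepsilon\theta/\sigma_*.$$

For $x\in K$ define the symmetric matrix $Q(x)\succeq0$ by $h^\top Q(x)h=\langle x,(A^*h)^2\rangle$, and let $\lambda(x)$ be its least eigenvalue. Since $v(\rho z)=v_*-A^*h$, whenever $xv_*=0$ the first term of (8) equals

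$$-(Ax)^\top h-h^\top Q(x)h/M.\tag{11}$$

**Lemma 1.** *A point $\hat x\in\hat K$ solves* (10) *and gives $y(\varepsilon)=y_*$ if and only if*

$$p_{\hat x}(\zeta)=-(b-\varepsilon'u_*)^\top h+\rho^2\Big(\varepsilon'-\frac\varepsilon\gamma\Big)d+\varepsilon\rho^2\kappa^2d^2\quad\text{on }\mathcal S.\tag{12}$$

*In that case $xv_*=0$ and $Ax=b-\varepsilon'u_*$. If also $\theta=0$, then $\varepsilon\le2\gamma\lambda(x)/M$.*

**Proof.** By (7), all three terms of (8) are nonnegative at $\zeta_*$ for every $\hat x\in\hat K$. Hence $y_*\in\hat U$. The optimality conditions with $y(\varepsilon)=y_*$ therefore read
$$p_{\hat x}(\zeta_*)=0,\qquad\hat A\hat x=\hat b-\varepsilon(y_*-\tilde y).$$
By uniqueness in (9), they are equivalent to the identity
$$p_{\hat x}(\zeta)=\langle\hat b-\varepsilon(y_*-\tilde y),\,y_*-\Phi(\zeta)\rangle\quad\text{on }\mathcal S.$$
This is (12), because
$$\langle\hat b,y_*-\Phi\rangle=-b^\top h,$$
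$$\langle y_*,y_*-\Phi\rangle=\rho^2\big(d+\kappa^2(2d-d^2)\big)=\rho^2(d/\gamma-\kappa^2d^2),$$
$$\langle\tilde y,y_*-\Phi\rangle=\theta\rho^2(\sigma_*-\sigma)=\theta(\rho^2d+u_*^\top h)/\sigma_*.$$

Suppose that (12) holds. At $\zeta_*$ it gives $\langle x,v_*-v_*^2/M\rangle=0$. The matrix $v_*-v_*^2/M\succeq0$ has the same range as $v_*$, so $xv_*=0$.

Near $\zeta_*$ the last two terms of (8) are nonnegative, so (11) does not exceed the right side of (12). Here $h$ ranges over a neighbourhood of zero and $d=O(\|h\|^2)$. The linear terms must therefore coincide, that is, $Ax=b-\varepsilon'u_*$.

For $\theta=0$ and small $h$, what remains is
$$h^\top Q(x)h/M\ \ge\ \varepsilon\rho^2d\,(1/\gamma-\kappa^2d)\ \ge\ \tfrac\varepsilon2\|h\|^2(1/\gamma-\kappa^2d).$$
Letting $h\to0$ along an eigenvector for $\lambda(x)$ gives the last claim. $\square$

Let $\mathcal C$ be the convex cone of functions on $\mathcal S$ given by the sum of the last two terms of (8). It contains all sums of squares of affine functions, in particular $d$ and $d^2$. It also contains $(\sigma-\gamma)d$.

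**Lemma 2.** *The function $\|h\|^2/\gamma^2-2\rho^2d$ belongs to $\mathcal C$.*

**Proof.** Put $\Delta=z-z_*=h/\rho$ and $\delta=\sigma-\sigma_*$. On $\mathcal S$ we have both $2d=\|\Delta\|^2+\delta^2$ and $d=-z_*^\top\Delta-\sigma_*\delta$. Thus
$$2(\sigma-\gamma)d=2(\sigma_*-\gamma)d+2\delta d=(\sigma_*-\gamma)\|\Delta\|^2-2\delta z_*^\top\Delta-(\sigma_*+\gamma)\delta^2.$$
It follows that
$$\gamma\Big(\frac{\|\Delta\|^2}{\gamma^2}-2d\Big)=2(\sigma-\gamma)d+\Big[\Big(\frac1\gamma-\sigma_*\Big)\|\Delta\|^2+2\delta z_*^\top\Delta+\sigma_*\delta^2\Big].$$
The bracket is a positive semidefinite form in $(\Delta,\delta)$, since $\sigma_*(1/\gamma-\sigma_*)\ge1-\sigma_*^2=\|z_*\|^2$. $\square$

Define the threshold, possibly infinite, by

$$\varepsilon_*=\frac{2\gamma^3}{M}\,\sup\{\lambda(x):\ x\text{ solves (1)}\}.\tag{13}$$

**Theorem 1.** *Let a solution $u_*$ of* (2) *satisfy* (7). *Suppose that it is the only solution of* (2) *and that $x_*+v_*\succ0$ for some solution $x_*$ of* (1). *Then $\varepsilon_*>0$, and with $\theta=0$ the following hold:*

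1) *for each $0<\varepsilon<\varepsilon_*$, problem* (10) *is solvable, $\hat u(\varepsilon)=u_*$, and the component $x$ of every minimizer solves* (1);

2) *for $\varepsilon>\varepsilon_*/\gamma^2$, no minimizer of* (10) *gives $\hat u(\varepsilon)=u_*$.*

*With $\theta=1/\gamma$, and without assuming uniqueness or strict complementarity:*

3) *if problem* (3) *with a coefficient $\varepsilon'$ gives $u_*$, then so does* (10) *with $\varepsilon=\gamma\sigma_*\varepsilon'$, and the components $x$ of its minimizers are precisely the minimizers of* (3).

**Proof.** Suppose that $h^\top Q(x_*)h=\|x_*^{1/2}A^*h\|^2=0$. Then the range of $A^*h$ lies in $\ker x_*$, which is the range of $v_*$. So $u_*+th\in U$ for small $t$. Also $b^\top h=\langle x_*,A^*h\rangle=0$, and uniqueness forces $h=0$. Thus $\lambda(x_*)>0$ and $\varepsilon_*>0$.

For assertion 1), take a solution $x$ of (1) with $\varepsilon\le2\gamma^3\lambda(x)/M$. The right side of (12) minus (11) equals
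$$\Big[\frac{h^\top Q(x)h}M-\frac{\varepsilon\|h\|^2}{2\gamma^3}\Big]+\frac\varepsilon{2\gamma}\Big[\frac{\|h\|^2}{\gamma^2}-2\rho^2d\Big]+\varepsilon\rho^2\kappa^2d^2.$$
The first and last terms are sums of squares, and the middle one lies in $\mathcal C$ by Lemma 2. So there are $Y,w$ for which (12) holds. By Lemma 1, problem (10) is solvable and $y(\varepsilon)=y_*$, whence $\hat u(\varepsilon)=u_*$. All minimizers give the same $y(\varepsilon)$. By Lemma 1 each of them satisfies $Ax=b$ and $xv_*=0$, so $x$ solves (1).

For assertion 2), suppose that $\hat u(\varepsilon)=u_*$. Write
$$y=y(\varepsilon)=\rho\big(\bar\zeta,\ \kappa(Z-\tfrac1{m+1}I)\big),\qquad\operatorname{tr}Z=1.$$
For $\hat x=(0,Y,0)$ we have
$$\langle\hat c,\hat x\rangle-\langle\hat A\hat x,y\rangle=\Big\langle Y,\begin{pmatrix}1&\bar\zeta^\top\\ \bar\zeta&Z\end{pmatrix}\Big\rangle,$$
because both sides are affine in $y$ and agree on $\Phi(\mathcal S)$. Since $y\in\hat U$, the displayed matrix is positive semidefinite. Hence $\|\bar\zeta\|\le1$ and $\|Z\|\le1$, which gives $\|y\|\le\|y_*\|$.

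Moreover $\langle\hat b,y\rangle=\langle\hat b,y_*\rangle$. By the proof of 1), $y_*$ is the unique solution of the lifted problem (5) for a small coefficient. Therefore $y=y_*$. Lemma 1 now gives a solution $x$ of (1) with $\varepsilon\le2\gamma\lambda(x)/M\le\varepsilon_*/\gamma^2$.

For assertion 3), note that $\varepsilon\theta/\sigma_*=\varepsilon'$. Let $x$ satisfy (6) with the coefficient $\varepsilon'$. The right side of (12) minus (11) equals
$$h^\top Q(x)h/M+\rho^2\varepsilon'(1-\sigma_*)d+\varepsilon\rho^2\kappa^2d^2,$$
which lies in $\mathcal C$. So $x$ extends to a minimizer of (10) with $y(\varepsilon)=y_*$. Conversely, by Lemma 1 the component $x$ of every minimizer satisfies (6) with $\varepsilon'$. $\square$

**Remark 1.** Assertions 1) and 2) determine the interval up to the factor $\gamma^2$, which may be taken arbitrarily close to one. The primal solution may be nonunique, and it is obtained without the correction of order $\varepsilon$ needed in [1]. Assertion 3) shows that the same lifted function, with one component of the multiplier changed, reproduces the theorem of [1] on an interval at least $\gamma^2$ times as long. This includes the degenerate case of [1].

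**Remark 2.** If $U$ is bounded and $v(u)\succ0$ for some $u$, then one choice of $r,M$ serves all $b$, and the assumptions of Theorem 1 hold for almost every $b$. This genericity is known (cf. [2]), and the argument is short.

The solution $u_*$ is unique wherever the support function of $U$ is differentiable. The normal cone to $U$ at $u$ is $N(u)=A\{x\in K:xv(u)=0\}$. Linear maps preserve relative interiors, so $b\in\operatorname{ri}N(u_*)$ gives strict complementarity. Partition $U$ into finitely many smooth semialgebraic manifolds on which $\dim N(u)$ is constant. Each $N(u)$ is orthogonal to its manifold. Hence the pairs $(u,b)$ with $b\in N(u)\setminus\operatorname{ri}N(u)$ form a semialgebraic set of dimension less than $m$, and the corresponding $b$ form a null set.

**2.** We now turn to LP and reuse the auxiliary letters of Section 1. Let $U$ be bounded and scaled so that $U\subset[-\frac12,\frac12]^m$. Let $u_*$ be the only solution of (2), and let $\alpha,q>0$ satisfy

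$$g(u):=b^\top(u_*-u)\ \ge\ \max\{\alpha\|u-u_*\|,\ q\|u-u_*\|^2\},\qquad u\in U.\tag{14}$$

By (5), problem (3) is exact when $\varepsilon\|u_*\|\le\alpha$. Its threshold can indeed be of order $\alpha$ when $\alpha$ is arbitrarily small compared with $q$ (Remark 3). The next lifting removes this limitation.

Fix an integer $L\ge1$ and put $\eta=9^{-L}$. Take a directed graph with one node in layer $0$ and nodes $d=-4,\dots,4$ in each of the layers $1,\dots,L$. Let $T_k$ consist of all arcs from layer $k-1$ to layer $k$. An arc $a\in T_k$ ending at $d$ has length $\ell(a)=9^{-k}d$.

We identify a path from layer $0$ to layer $L$ with its length $s$. The paths then form the grid $\Gamma=\eta\mathbb Z\cap[-\frac12,\frac12]$, and each point of $[-\frac12,\frac12]$ is within $\eta/2$ of $\Gamma$. Let $\chi(s)$ be the incidence vector of the path $s$. The nonnegative unit flows $\pi$ are the convex combinations of these vectors. For a function $\varphi$ on arcs, write $\varphi[\pi]=\sum_a\varphi(a)\pi_a$.

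For each coordinate $j$ introduce a block of variables $z_j=(z_{ja})_a$ of the form

$$z_{ja}=p_a(1,u^a,\pi^a),\quad p_a\ge0,\quad u^a\in U,\quad\pi^a\text{ a unit flow},\quad\pi^a_a=1,\quad|u^a_j-\ell[\pi^a]|\le\eta.\tag{15}$$

The dependence of $p_a,u^a,\pi^a$ on the block is suppressed, and $z_{ja}=0$ is always allowed. Since $U$ is bounded, multiplying the conditions by $p_a$ turns (15) into an equivalent homogeneous linear system in $z_{ja}$. We impose two further conditions:

- at each node of the layers $1,\dots,L-1$, the sums of $z_{ja}$ over the incoming and the outgoing arcs are equal;
- the first $m+1$ components of $\sum_{a\in T_1}z_{ja}$ are $(1,u)$.

Define the linear function
$$\psi_j(z_j)=\sum_a\ell(a)\,p_a\,(2u^a_j-\ell[\pi^a]).$$
If $u\in U$, $s\in\Gamma$ and $|u_j-s|\le\eta$, then the block $z(u,s)$ with components $\chi(s)_a(1,u,\chi(s))$ is feasible. For this block, $u_j^2-\psi_j=(u_j-s)^2$.

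Put $\mu=\eta/(3(m+L))$, and let $\hat U$ be the polytope of points $(u,\mu z)$ satisfying all these conditions. Its projection onto the $u$-space is $U$. Writing $\hat U$ by inequalities gives a lifted LP problem (1) with $O(mL(n+L))$ nonnegative variables and $O(mL(m+L))$ equations.

Take $\tilde y=(0,\psi/(2\mu))$, where $\psi$ is the coefficient vector of $\sum_j\psi_j$. Up to a constant, the objective of the lifted problem (5) is

$$J(u,z)=b^\top u-\frac\varepsilon2\sum_jR_j(u,z),\qquad R_j=u_j^2-\psi_j(z_j)+\mu^2\|z_j\|^2.\tag{16}$$

Define the threshold $\varepsilon_L$ by

$$\frac1{\varepsilon_L}=m\Big(\frac{11L}q+\frac5{9^L\alpha}\Big).\tag{17}$$

**Theorem 2.** *Let the polytope $U\subset[-\frac12,\frac12]^m$ satisfy* (14). *For each $0<\varepsilon\le\varepsilon_L$, the quadratic function $\hat H$ of this lifting attains its minimum on the nonnegative orthant, and $\hat u(\varepsilon)=u_*$. In particular, if $9^L\ge q/\alpha$, this holds for all $0<\varepsilon\le q/(16mL)$.*

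**Proof.** Since $\hat U\ne\emptyset$, the convex quadratic $\hat H$ is bounded below on the orthant and so attains its minimum. Given a feasible $(u,z)$ with $u\ne u_*$, it suffices to find a feasible $(u_*,z')$ with a larger value of $J$.

Put $g=g(u)$ and $V=g/q$. Fix $j$, and let $t_*$ be the $j$-th component of $u_*$. By conservation at the nodes, $\sum_{a\in T_k}z_{ja}=(1,u,\pi)$ with the same $\pi$ for every $k$. By (15), $\pi_a=p_a$.

Let $\mathsf E_k$ and $\mathsf P_k$ denote mean and probability over $a\in T_k$ with weights $p_a$. Put $\tau=u^a_j-t_*$ and $e=u^a_j-\ell[\pi^a]$, so that $|e|\le\eta$. Since $\mathsf E_kg(u^a)=g$, condition (14) gives

$$\mathsf E_k\tau^2\le V,\qquad\mathsf E_k\|u^a-u_*\|\le g/\alpha.\tag{18}$$

*Step 1: few paths stray from $t_*$.* Label the node $d$ of layer $k\ge1$ with a point $\hat t$ of $9^{-k}(d+9\mathbb Z)$ nearest to $t_*$, and label the initial node with $0$. In every layer $|\hat t-t_*|\le9^{1-k}/2$. For an arc $a$ from $a^-$ to $a^+$ put
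$$t(a)=\hat t(a^-)+\ell(a),\qquad\omega(a)=t(a)-\hat t(a^+).$$
If $a\in T_k$ ends at $d$, then $t(a)\in9^{-k}(d+9\mathbb Z)$. Therefore

$$\omega(a)\in9^{1-k}\mathbb Z,\qquad|\omega(a)|\le2|t(a)-t_*|,\qquad|\omega(a)|\le5\cdot9^{1-k}.\tag{19}$$

The last bound follows from the first relation and $|\omega(a)|\le(\frac{81}2+4+\frac92)9^{-k}$. Let $\omega_k$ equal $\omega$ on $T_k$ and zero elsewhere, and put $W_k=\mathsf E_k|\omega|=|\omega_k|[\pi]$.

For a path through $a\in T_k$, the length of the first $k$ arcs is $t(a)$ plus the sum of $\omega$ over the first $k-1$ arcs. The remaining length is at most $(9^{-k}-\eta)/2$ in absolute value. The flow $\pi^a$ is a mixture of such paths and $|e|\le\eta$, so
$$|t(a)-t_*|\le|\tau|+9^{-k}+\sum_{i<k}|\omega_i|[\pi^a].$$
If $\omega(a)\ne0$, then $9^{-k}\le|\omega(a)|/9$, and (19) yields
$$\tfrac7{18}|\omega(a)|\le|\tau|+\sum_{i<k}|\omega_i|[\pi^a].$$
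The arcs with $\omega(a)\neq0$ have total weight at most $9^{k-1}W_k$. Summing over them with weights $p_a$, and using (18) and the Cauchy–Schwarz inequality, we get
$$\tfrac7{18}W_k\le\sqrt{9^{k-1}W_kV}+\sum_{i<k}W_i.$$
Let $w=\max_k9^{1-k}W_k$. At a maximizing $k$ this gives $\frac7{18}w\le\sqrt{wV}+\frac18w$, so $w\le16V$. Consequently

$$\mathsf E_k\omega^2\le80V,\qquad\sum_kW_k\le\frac{2V}\eta,\qquad\sum_k\mathsf P_k(\omega\ne0)\le\frac V{5\eta^2}.\tag{20}$$

*Step 2: a bound on $\psi_j$.* For $a\in T_L$ put $\xi=\hat t(a^+)-t_*$, so that $|\xi|\le9\eta/2$. By definition,
$$\psi_j=t_*\ell[\pi]+\sum_k\mathsf E_k\big[\ell(a)(\tau+e)\big].$$
Substitute $\ell(a)=\omega(a)+\hat t(a^+)-\hat t(a^-)$. The quantity $p_a(\tau+e)$ is a fixed linear function of $z_{ja}$, so conservation cancels the labels of the inner nodes. Since $\mathsf E_L(\tau+e)=2u_j-t_*-\ell[\pi]$, we obtain
$$\psi_j=2t_*u_j-t_*^2+\sum_k\mathsf E_k[\omega(\tau+e)]+\mathsf E_L[\xi(\tau+e)].$$
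By (18) and (20), the sum over $k$ is at most $9LV+2V$. On $T_L$ we have $e=\tau-\xi-\omega[\pi^a]$, so the last term is at most $9\eta g/\alpha-\mathsf E_L\xi^2+9V$. Thus

$$u_j^2-\psi_j(z_j)\ \ge\ (u_j-t_*)^2+\mathsf E_L\xi^2-(9L+11)V-9\eta g/\alpha.\tag{21}$$

*Step 3: the comparison point.* For $a\in T_L$ let $s'(a)=\hat t(a^+)$ if this number lies in $\Gamma$ and $|\xi|\le\eta$. Otherwise let $s'(a)$ be a point of $\Gamma$ nearest to $t_*$; such a point is also nearest in $\eta\mathbb Z$. The block $z'_j=\mathsf E_L\,z(u_*,s'(a))$ is feasible together with $u_*$. With $\nu=\mathsf P_L(|\xi|>\eta)$,

$$t_*^2-\psi_j(z'_j)=\mathsf E_L(s'-t_*)^2\le\mathsf E_L\xi^2-\tfrac34\eta^2\nu.\tag{22}$$

To compare norms, fix $k$. Draw $a\in T_k$ with probability $p_a$, and then draw a path $s$ from a decomposition of $\pi^a$ into paths. The mean of $\chi(s)$ is $\pi$, so the arc of $s$ in each $T_i$ has law $\mathsf P_i$. Let $s'$ be the value assigned above to the last arc of $s$. If $\omega$ vanishes along $s$ and $|\xi|\le\eta$, then $s'=s$. By (20), the probability that $s'\ne s$ is at most $\nu+V/(5\eta^2)$.

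The parts of $z_j$ and $z'_j$ indexed by $T_k$ are the means of the random vectors
$$\big(\chi(s)_{a'}(1,u^a,\chi(s))\big)_{a'\in T_k}\quad\text{and}\quad\big(\chi(s')_{a'}(1,u_*,\chi(s'))\big)_{a'\in T_k}.$$
Both vectors have norm at most $D=\sqrt{1+m/4+L}$. When $s=s'$, their distance is $\|u^a-u_*\|$. Summing over $k$ and using $8LD^2\mu^2\le\eta^2$, we find

$$\mu^2\big(\|z'_j\|^2-\|z_j\|^2\big)\le2\mu^2LD\Big(\frac g\alpha+2D\Big(\nu+\frac V{5\eta^2}\Big)\Big)\le\frac{\eta g}\alpha+\frac{\eta^2\nu}2+V.\tag{23}$$

Inequalities (21)–(23) give
$$R_j(u_*,z')-R_j(u,z)\le22LV+10\eta g/\alpha-(u_j-t_*)^2.$$
Summing over $j$ and using (16) and (17),
$$J(u_*,z')-J(u,z)\ge\Big(1-\frac\varepsilon{\varepsilon_L}\Big)g+\frac\varepsilon2\|u-u_*\|^2>0.\qquad\square$$

When $b$ alone is perturbed, both $L$ and $\varepsilon$ can be chosen before anything is known about the solution.

**Corollary.** *Let $U\subset[-\frac12,\frac12]^m$ be any nonempty polytope given by $n$ inequalities, and let $L$ be the least positive integer with $9^L\ge N:=\binom n{m-1}$. Let $b=\bar b+\sigma G$, where $\bar b$ is arbitrary, $\sigma>0$ and $G$ is standard Gaussian. For $\delta\in(0,1)$, with probability at least $1-\delta$ the lifting gives $\hat u(\varepsilon)=u_*$ for all*
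$$0<\varepsilon\le\frac{\sigma\delta}{48m^2L}.$$

**Proof.** Put $q=\sigma\delta/(3m)$ and $\alpha=q/N$. By Theorem 2 it suffices to verify (14).

The polytope has at most $N$ edges. With probability at least $1-N\alpha/\sigma\ge1-\delta/3$, every unit edge direction $f$ satisfies $|b^\top f|\ge\alpha$. The edges at an optimal vertex generate its tangent cone, so the linear bound in (14) follows.

For a vertex $v$, let $C_v$ be the set of $\beta$ for which $v$ maximizes $\beta^\top u+q\|u\|^2$ over $U$. These sets cover $\mathbb R^m$ and overlap in null sets. If $b\in C_v+2qv$, then $b^\top(v-u)\ge q\|u-v\|^2$ on $U$. In particular, the translated sets are disjoint.

At $\beta=\bar b+\sigma G$, translation by $2qv$ multiplies the density of $b$ by at least $1-q\sqrt m\|G\|/\sigma-q^2m/(2\sigma^2)$. Integrating over the sets $C_v$ shows that the quadratic bound in (14) holds with probability at least $1-\delta/3-\delta^2/18$. The two failure probabilities sum to less than $\delta$. $\square$

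**Remark 3.** The gain over [1] can be exponential. For $0<\delta<\frac14$, let $U$ be the convex hull of the points $(t,(t-\frac14)^2)$ with $t\in\{0,\frac14-\delta,\frac14,\frac14+\delta,\frac12\}$, and let $b=(0,-1)$. Then $u_*=(\frac14,0)$, and (14) holds with $q=\frac12$, $\alpha=\delta/2$. The optimality condition for (5) along the edge $(-\delta,\delta^2)$ shows that (3) is exact only for $\varepsilon\le4\delta$. Theorem 2 allows $\varepsilon=1/(64\lceil\log_9(1/\delta)\rceil)$.

The added rows contain the large factor $1/\mu$, and we make no claim about numerical conditioning. The gain is nevertheless not a change of scale, since $\hat u(\varepsilon)$ remains $1/\varepsilon$-Lipschitz in $b$.

The same property shows why $q$ is the natural limit. Let $q$ be the largest constant in (14), attained at $u\ne u_*$, and put $b'=b+2q(u-u_*)$. Any solution $u'$ for $b'$ satisfies
$$2q(u-u_*)^\top(u'-u_*)\ge b'^\top(u'-u_*)\ge b'^\top(u-u_*)=q\|u-u_*\|^2.$$
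Hence $\|u'-u_*\|\ge\|b'-b\|/(4q)$. No lifting can therefore be exact at both $b$ and $b'$ with $\varepsilon>4q$.

**Remark 4.** For LP, exactness of (5) for small $\varepsilon$ is proved in [3], and further threshold estimates are given in [4]. Friedlander and Tseng [5] characterized exactness for convex programs by a Lagrange multiplier and showed that a weak sharp minimum is close to necessary. González-Sanz and Nutz [6] computed the exact threshold for polytopes. These characterizations leave no room for improvement while the formulation is kept fixed. For nonpolyhedral sets, one projection is known to be exact under a sharpness condition [7] and approximate in general [8].

The advantage of having all vertices on a sphere is used in [9, 10], which give probabilistic thresholds for inscribed and 0/1 polytopes. The bounds of [9] for general polytopes involve the geometry of the normal cones, whereas the Corollary does not. Its translation argument is adapted from these two papers.

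The building blocks of the liftings are also known: moment matrices [11], the product of a linear and a second-order cone constraint [12], an extra coordinate placing the feasible set on a sphere [13], digit expansions of quadratic terms (see [14]), and scaled copies of convex sets on the arcs of a graph [15]. To our knowledge, their use to obtain exactness of the augmented Lagrangian function, as in Theorems 1 and 2, is new.

Finally, minimizing the squared residual of the whole primal–dual optimality system also solves (1), (2) at once, with no threshold. That function has a Hessian depending on $b$, and its minimizers need not depend continuously on $b$. The theorems above keep the multiplier formula (4) and its Lipschitz property.
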